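# The exact cost of estimating a central subspace in smooth regression models of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficient dimension reduction $\Lambda X$ loses no information as long as $\Lambda$ is known. We measure what is lost when it is estimated. We ask how many independent copies of $(\Lambda X,Y)$ can be produced from $N$ copies of $(X,Y)$, up to an affine change of the reduced coordinates and with vanishing error in total variation. The dimensions are fixed and known. The law of $(X,Y)$ is unknown, subject to smoothness, moment and identifiability conditions. The critical number of copies is $\rho^*N$, where $\rho^*=1/(1+\lambda_{\max}(I^{-1}J))$ for two explicit information matrices $I$ and $J$. Every smaller fraction is attained by keeping a suitably balanced subsample. When the law of $(\Lambda X,Y)$ has no affine symmetry, no method attains a larger fraction on a neighborhood of the true law. The linearity condition of sliced inverse regression implies $\rho^*=1$. It is also necessary for $\rho^*=1$ if there is one index, or if the inverse regression spans the reduced space.

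## 1. Introduction

Let $Y$ be a real response and $X$ a predictor in $\mathbb R^p$. Sufficient dimension reduction (Li [12], Cook [4]) looks for a $d\times p$ matrix $\Lambda$, with $d<p$, such that
$$Y \text{ and } X \text{ are independent given } \Lambda X. \tag{1.1}$$
The smallest possible row space of $\Lambda$ is the central subspace. In practice one computes an estimate $\hat\Lambda$ and then plots, smooths and tests the pairs $(\hat\Lambda X_i,Y_i)$. These pairs are treated as if they were the *oracle sample* $(\Lambda X_i,Y_i)$.

This practice has been examined one class of statistics at a time. Cadre and Dong [3], whose paper is our starting point, spend half of the data on $\hat\Lambda$ and apply the nearest neighbor method to the other half. They show that the $d$-dimensional rate of convergence is recovered when $\hat\Lambda$ is accurate enough. Forzani, Rodriguez and Sued [6] prove that a root-$N$ consistent reduction leaves the limit law of a kernel regression estimate unchanged. In contrast, Kim, Li, Yu and Li [10] show that it distorts the limit law of root-$N$ statistics, and they correct such statistics through influence functions. For high-dimensional Gaussian predictors, Sawaya, Uematsu and Imaizumi [16] treat the error in the index as a measurement error.

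Here we ask for the oracle sample itself. If the data can be turned into $m$ points whose joint law is close in total variation to that of $m$ oracle observations, then all subsequent analyses are justified at once. This includes analyses that are nonsmooth, or chosen after looking at the plot. The largest possible $m$ measures what remains of the sample once the reduction has been paid for. The criterion is Le Cam's comparison of experiments, which Axelrod et al. [1] use to study sample amplification.

For fixed, known dimensions and smooth laws, we find the critical ratio
$$\rho^*=\frac1{1+\lambda_{\max}(I^{-1}J)}. \tag{1.2}$$
The matrix $I$ is the efficient information for the central subspace, found by Ma and Zhu [13]. The matrix $J$ measures the non-affine deformation that an error in $\Lambda$ causes in the law of the reduced pair.

Theorem 2.1 attains every ratio below $\rho^*$ without knowledge of the law. Theorem 2.2 shows that no larger ratio is attainable near a law whose reduced pair has no affine symmetry. Corollary 4.1 gives Li's linearity condition an operational meaning: if $d=1$, or if the inverse regression spans the reduced space, it holds exactly when $\rho^*=1$. To our knowledge, the ratio (1.2) and its attainability are new.

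The method is to discard observations. Estimating $\Lambda$ adds variance in finitely many directions, and a subsample that is better balanced than a random one removes exactly that excess. Selection by balance comes from rejective sampling and rerandomization (Fuller [7], Morgan and Rubin [14]). The use of randomization to undo the effect of estimated parameters goes back to Durbin [5].

Section 2 presents the procedure and the two theorems. Section 3 constructs the estimates that the procedure needs, and Section 4 gives applications. Sections 5 to 8 contain the proofs.

## 2. Recovering the oracle sample

### 2.1. The model

Write $X=(V,Z)\in\mathbb R^d\times\mathbb R^{p-d}$. After a permutation of the coordinates, any $d$-dimensional subspace is the row space of a matrix $\Lambda=(\mathrm{Id}\ \ B)$. As in [13], we take $d$ and the permutation as known. For a $d\times(p-d)$ matrix $b$, put
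$$U^b=V+bZ,\qquad W^b=(U^b,Y),\qquad U=U^B,\qquad W=W^B.$$
Let $P$ be the law of $(X,Y)$ and $Q$ that of $W$. Matrices such as $b$ are also read as vectors of $\mathbb R^q$, where $q=d(p-d)$. The symbol $\nabla$ denotes the gradient in $u$, and $\beta=\lfloor d/2\rfloor+2$.

**(A1)** Relation (1.1) holds, and the law of $X$ is equivalent to Lebesgue measure on an open convex set.

**(A2)** Given $(Z,Y)$, the vector $U$ has a density $f(\cdot|Z,Y)$ of class $C^\beta$ on $\mathbb R^d$. Moreover $E[(1+R+\|S\|^2)(1+\|X\|^2)]<\infty$, where
$$R=\max_{|\alpha|\le\beta}\sup_u|\partial^\alpha f(u|Z,Y)|,\qquad S=\frac{\nabla f}{f}(U|Z,Y).$$

The response may be discrete, and no form is imposed on its conditional law.

For $h\in\mathbb R^q$ and an affine map $L(u)=Au+a$, define
$$\sigma_h=-S^ThZ,\qquad \sigma_L=-S^TL(U)-\operatorname{tr}A.$$
These are the scores for displacing $U$ in the directions $hZ$ and $L(U)$. By (1.1), the operators $E[\cdot|W]$ and $E[\cdot|X]$ commute, with product $E[\cdot|U]$. Hence
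$$\Pi\varphi=\varphi-E[\varphi|W]-E[\varphi|X]+E[\varphi|U]$$
defines an orthogonal projection of $L^2(P)$.

Let $\mathcal T\subset L^2(Q)$ be the finite-dimensional space of all the functions $E[\sigma_L|W]$. Choose $L_h$, linear in $h$, so that $E[\sigma_{L_h}|W]$ is the projection of $E[\sigma_h|W]$ on $\mathcal T$. Define $\mathbb R^q$-valued functions $\ell$ and $\tau$, and two matrices, by
$$h^T\ell=\Pi\sigma_h,\qquad h^T\tau(W)=E[\sigma_h-\sigma_{L_h}|W],\qquad I=E\ell\ell^T,\qquad J=E\tau\tau^T.$$
Both functions are centered, and $E[\ell|W]=0$. If $Y$ has a smooth conditional density $\eta(y|u)$, then
$$h^T\ell=-\nabla\ln\eta(Y|U)^Th\,(Z-E[Z|U]),$$
which is the efficient score of [13] up to sign.

**(A3)** The matrix $I$ is positive definite.

Let $\mathcal P$ be the class of laws satisfying (A1)–(A3). For $P\in\mathcal P$, formula (1.2) defines $\rho^*=\rho^*(P)\in(0,1]$.

A subspace determines neither a basis nor an origin for the reduced coordinates. We therefore call a Borel subset of $(\mathbb R^{d+1})^m$ *invariant* if it is preserved by $(u_j,y_j)_{j\le m}\mapsto(gu_j,y_j)_{j\le m}$ for every invertible affine map $g$. We write $g(u,y)=(gu,y)$.

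**Definition.** A *procedure of yield $\rho$* is a sequence of randomized maps sending $N$ observations to an output $\mathcal O_N\in(\mathbb R^{d+1})^m$, with $m=\lfloor\rho N\rfloor$. It is *valid at $P$* if, for i.i.d. observations from $P$,
$$\delta_N(P):=\sup_{A\text{ invariant}}\big|\mathbb P(\mathcal O_N\in A)-Q^m(A)\big|\longrightarrow0.$$

### 2.2. The procedure

Set aside a pilot sample of size $2\lceil N/\ln N\rceil$. The other observations form the main sample and are numbered $1,\dots,n$, so that $m/n\to\rho$. Section 3 constructs:

- from the pilot sample, estimates $\hat I$, $\hat J$ and $\hat\tau$;
- from all the data, an estimate $\hat B$ that is symmetric in the main observations.

Following Le Cam's discretization device, let $\bar B$ be the point of $n^{-1/2}\mathbb Z^q$ such that $\sqrt n(\hat B-\bar B)\in\mathcal C:=[-\frac12,\frac12)^q$. For a tuple $\mathbf i=(i_1,\dots,i_m)$ of distinct indices in $\{1,\dots,n\}$, put
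$$D_{\mathbf i}=\frac m{\sqrt n}\Big(\frac1m\sum_{i\in\mathbf i}\hat\tau(W_i^{\bar B})-\frac1{n-m}\sum_{i\notin\mathbf i}\hat\tau(W_i^{\bar B})\Big),\qquad \zeta=\sqrt n\,\hat I(\bar B-\hat B),$$
$$w(\mathbf i)=\exp\Big\{-\frac12(D_{\mathbf i}+\zeta)^T\Big(\hat I-\frac m{n-m}\hat J\Big)^{-1}(D_{\mathbf i}+\zeta)\Big\}. \tag{2.1}$$

**Balanced subsampling.** Draw $\mathbf i$ uniformly and accept it with probability $w(\mathbf i)$. Repeat until acceptance, and return $(W^{\bar B}_{i_1},\dots,W^{\bar B}_{i_m})$.

If $m\ge n$, or if the matrix to be inverted is not positive definite, the output is arbitrary. That matrix tends to $I-\frac\rho{1-\rho}J$, which is positive definite exactly when $\rho<\rho^*$.

### 2.3. Behavior of the procedure

**Theorem 2.1.** *Let $P\in\mathcal P$ and $0<\rho<\rho^*(P)$. There are random invertible affine maps $g_N=\mathrm{id}+O_P(N^{-1/2})$ such that the total variation distance between $Q^m$ and the law of*
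$$\big(g_N^{-1}W^{\bar B}_{i_1},\dots,g_N^{-1}W^{\bar B}_{i_m}\big)$$
*tends to $0$. In particular, balanced subsampling is valid at $P$.*

The proof also shows that the number of draws is $O_P(1)$. It is conditional on the pilot sample, so $\rho^*$ need not be known. For any $\varepsilon\in(0,1)$ one may take $m=\lfloor(1-\varepsilon)\hat\rho N\rfloor$, where $\hat\rho$ is (1.2) computed from $\hat I$ and $\hat J$.

A converse must involve more than one law, since a procedure could ignore the data and simulate from a fixed $Q$. We use smooth one-parameter families. Take $h\in\mathbb R^q$ and trigonometric polynomials $\phi(u,y)$ and $\alpha(u,z)$. Draw $(U,Z,Y)$ from the law proportional to $e^{t(\phi+\alpha)}dP$, and set $V=U-(B+th)Z$. Let $P_t$ be the resulting law of $(X,Y)$. We call $(P_t)$ a *path* through $P$.

We say that $Q$ has *no affine symmetry* if the identity is the only affine map $g$ for which $gW$ has law $Q$. This holds, for instance, when $\operatorname{cov}(E[U|Y])$ is nonsingular.

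**Theorem 2.2.** *Let $P\in\mathcal P$.*

*(i) Along every path, $P_t\in\mathcal P$ for small $t$, and $\liminf_{t\to0}\rho^*(P_t)\ge\rho^*(P)$. Hence, if $\rho<\rho^*(P)$, balanced subsampling is valid at $P_t$ for all small $t$.*

*(ii) Suppose that $Q$ has no affine symmetry and that $\rho^*(P)<\rho\le1$. There are a path and a number $t_0>0$ such that every procedure of yield $\rho$ fails to be valid at $P_t$ for almost every $t\in(-t_0,t_0)$.*

**Remark 2.3.** Sample splitting cannot replace balancing. Suppose that $J\ne0$ and that $Q$ has no affine symmetry. Let $\check B$ be independent of $m$ given observations, with $\sqrt N(\check B-B)$ asymptotically centered, Gaussian and nondegenerate. Then returning these $m$ pairs $W_i^{\check B}$ is not valid at $P$, for any $\rho>0$. This is proved at the end of Section 6.

The results are pointwise in $P$ and give no rate for $\delta_N$. They leave open the boundary case $\rho=\rho^*$, and the weaker model in which only $E[Y|X]$ is a function of $\Lambda X$.

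## 3. Estimation of the reduction

### 3.1. Construction

List the functions $\cos(\omega^T\cdot)$ and $\sin(\omega^T\cdot)$ of $(u,z,y)$, for rational $\omega$, as $e_1,e_2,\dots$, with the $j$-th frequency of norm at most $j$. Put
$$\Phi_N=\Big\{\sum_{j\le\ln N}a_je_j:\ |a_j|\le\ln N\Big\}.$$
Let $\Phi_N^0$ be the subset that uses only functions $e_j$ not depending on $z$.

Let $K$ be a bounded, compactly supported kernel on $\mathbb R^d$, with integral $1$ and vanishing moments of orders $1,\dots,\beta-1$. For a function $\varphi$ and a bandwidth $\lambda$, set
$$\kappa_{ij}=\lambda^{-d}K\Big(\frac{U_j^b-U_i^b}\lambda\Big)\big\{\varphi(U_i^b,Z_i,Y_i)-\varphi(U_i^b,Z_j,Y_i)\big\}.$$
Let $\hat G_\varphi(b)$ be the average of $\kappa_{ij}$ over the pairs $i\ne j$ of a given block of observations. This is a density-weighted U-statistic in the manner of Powell, Stock and Stoker [15]. We take $\lambda=N^{-1/(d+1)}$, except in Step 1. Split the pilot sample into two blocks of size $n_0=\lceil N/\ln N\rceil$.

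*Step 1 (first block).* Use $\lambda=N^{-1/(2\beta+d)}$, and fix $\gamma\in(\frac14,\frac\beta{2\beta+d})$. Let $\tilde B$ minimize
$$\max_{j\le\ln N}|\hat G_{e_j}(b)|+N^{-\gamma}\|b\|\quad\text{over }b\in N^{-1}\mathbb Z^q,\ \|b\|\le N.$$

*Step 2 (second block).* For $\varphi\in\Phi_N^q$, put
$$\hat\psi_\varphi(i)=\frac1{n_0-1}\sum_{j\ne i}(\kappa_{ij}+\kappa_{ji}),\quad\text{computed at }b=\tilde B.$$
Let $\hat\Gamma_\varphi$ be the matrix with columns $N^{1/4}\{\hat G_\varphi(\tilde B+N^{-1/4}h)-\hat G_\varphi(\tilde B)\}$, where $h$ runs over the standard basis of $\mathbb R^q$. Let $\hat\varphi$ minimize
$$\frac1{n_0}\sum_i\|\hat\psi_\varphi(i)\|^2-2\operatorname{tr}\hat\Gamma_\varphi,$$
and let $\hat I$ be the symmetric part of $\hat\Gamma_{\hat\varphi}$.

*Step 3 (second block).* Write $\hat E$ for the block average, with $U^{\tilde B}$ in place of $U$. For each basis vector $h$, let $h^T\hat\tau$ minimize
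$$\hat E[\varphi^2-2\nabla\varphi^ThZ]\quad\text{over }\varphi\in\Phi_N^0\text{ such that }\big\|\hat E[\nabla\varphi\,(1,U^T)]\big\|\le1/\ln N.$$
This is a constrained form of score matching (Hyvärinen [9]). Put $\hat J=\hat E\hat\tau\hat\tau^T$.

*Step 4 (main sample).* Put $\hat B=\tilde B-\hat\Gamma_{\hat\varphi}^{-1}\hat G_{\hat\varphi}(\tilde B)$, where $\hat G$ is now computed on the main sample. If the inverse does not exist, put $\hat B=\tilde B$.

### 3.2. Convergence

We write $\tilde O$ and $\tilde O_P$ for bounds that hold up to a power of $\ln N$. Elements of $\Phi_N$ and their first two derivatives are uniformly $\tilde O(1)$.

**Proposition 3.1.** *Let $P\in\mathcal P$. Then $\hat I\to I$, $\hat J\to J$ and $\|\hat\tau-\tau\|_{L^2(Q)}\to0$ in probability, and*
$$\sqrt n(\hat B-B)=-I^{-1}\frac1{\sqrt n}\sum_{i=1}^n\ell(X_i,Y_i)+o_P(1). \tag{3.1}$$

An efficient estimate of $B$ was obtained in [13] under other conditions. We include this construction so that Theorem 2.1 rests on (A1)–(A3) alone.

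## 4. Applications

### 4.1. The linearity condition

Sliced inverse regression [12] assumes that $E[X|\Lambda X]$ is an affine function of $\Lambda X$. The assumption is not needed to estimate $\Lambda$, but it governs the cost of doing so.

**Corollary 4.1.** *Let $P\in\mathcal P$. The linearity condition implies $\rho^*=1$. Conversely, suppose that $d=1$ or that $\operatorname{cov}(E[U|Y])$ is nonsingular. Then $\rho^*=1$ implies the linearity condition.*

As an example, let $U,\xi,\varepsilon$ be independent standard normal variables, let $s>0$, and take
$$V=U,\qquad Z=a(U^2-1)+\xi,\qquad Y=U+s\varepsilon.$$
Here $S=-U+2aU\xi+\varepsilon/s$, and $R$ is bounded by a polynomial in $(Z,Y)$. The space $\mathcal T$ is spanned by $U-\varepsilon/s$ and $U^2-1-U\varepsilon/s$. Orthogonality of the Hermite polynomials gives
$$\ell=-\xi\varepsilon/s,\qquad \tau=a(U^3-3U)-a(U^2-1)\varepsilon/s,\qquad \rho^*=\frac1{1+a^2(2+6s^2)}.$$
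For $a=s=1/2$, the estimation of a single coefficient costs $7/15$ of the sample.

### 4.2. Nearest neighbor regression

Rank neighbors by the empirical Mahalanobis distance of the $m$ points, breaking ties by index. These ranks are affine invariant. Theorem 2.1 therefore applies jointly to the leave-one-out $k$-nearest neighbor residuals for all $k$, and to any statistic computed from them. It also covers prediction at a new point.

Let $\hat r$ be the nearest neighbor estimate built on the balanced subsample, with $k$ chosen by any affine invariant rule, such as cross-validation. Let $r^\circ$ be the same estimate built on $m$ oracle observations.

**Corollary 4.2.** *Under the assumptions of Theorem 2.1, suppose that $Y$ is integrable and that $r(u)=E[Y|U=u]$ is Lipschitz. Let $X$ be independent of the data. Then $\hat r(U^{\bar B})-E[Y|X]$ is the sum of an $O_P(N^{-1/2})$ term and a variable whose law is within $o(1)$, in total variation, of that of $r^\circ(U)-r(U)$.*

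The fraction $1-\rho^*$ pays for all invariant statistics together. A particular statistic may cost less, as [6] shows.

## 5. Proof of Theorem 2.1

### 5.1. Preliminaries

We use the standard consequences of differentiability in quadratic mean: the expansion of log-likelihood ratios, contiguity, and Le Cam's third lemma (van der Vaart [17], Chapters 6 and 7).

**Lemma 5.1.** *The law of $(U+hZ+L(U),Z,Y)$ is differentiable in quadratic mean at $(h,L)=0$, with score $\sigma_h+\sigma_L$. So is the law of $(U+hZ+L(U),Y)$, with score $E[\sigma_h+\sigma_L|W]$. If $\chi(u,y)$ is bounded, with bounded continuous gradient, then*
$$E[\chi(W)(\sigma_h+\sigma_L)]=E[\nabla\chi(W)^T(hZ+L(U))]. \tag{5.1}$$

*Proof.* For almost every $(z,y)$, the function $F=\sqrt{f(\cdot|z,y)}$ has weak gradient $SF/2$. By (A2), the norm
$$\|F\|_2+\big\|(1+\|u\|+\|z\|)\nabla F\big\|_2$$
is square integrable in $(z,y)$. Near $0$, the root of the displaced density is a Lipschitz function of $(h,L)$ with values in $L^2(du)$. Its Lipschitz constant is at most a multiple of this norm. It is differentiable when $F\in C_c^\infty$, and hence in general by density. Dominated convergence gives the first claim.

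Differentiability in quadratic mean passes to the law of a statistic, the score being replaced by its conditional expectation (Le Cam and Yang [11]). This gives the second claim. Formula (5.1) is an integration by parts in $u$. ∎

It suffices to prove the theorem along a subsequence of any given subsequence, conditionally on the pilot sample. By Proposition 3.1, we may then regard $\hat I,\hat J,\hat\tau$ as deterministic convergent sequences, with (3.1) in force.

We may also assume that the fractional part of $\sqrt nB$ converges to some $\theta$. Each $h\in\mathbb Z^q-\theta$ is then the limit of $h_n=\sqrt n(b-B)$ for a sequence of grid points $b=b_n$. Fix such an $h$, and put
$$t_i=\hat\tau(W_i^b)-E\hat\tau(W^b),\qquad T_n=\frac1{\sqrt n}\sum_{i\le m}t_i,\qquad T_n'=\frac1{\sqrt n}\sum_{i>m}t_i,\qquad \eta_n=\sqrt n(\hat B-B).$$
Since $\nabla\hat\tau=\tilde O(1)$, we have $t_i-\tau(W_i)\to0$ in $L^2$. Let $T,T',\eta$ be independent centered Gaussian vectors with covariances $\rho J$, $(1-\rho)J$ and $I^{-1}$.

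**Lemma 5.2.** *The conditional law of $(T_n',\eta_n)$ given $W_1^b,\dots,W_m^b$ converges weakly, in probability, to the law of $(T',\eta)$.*

*Proof.* Put $\bar\ell=E[\ell|W^b]$. If $|\chi|\le1$, then $E[\ell\chi(W)]=0$, and a change of variable gives
$$\|E[\ell\chi(W^b)]\|\le E\int\big\|(\ell f)(u-(b-B)Z,Z,Y)-(\ell f)(u,Z,Y)\big\|\,du.$$
The right side tends to $0$, by continuity of translations in $L^1$ and dominated convergence. Thus $\bar\ell\to0$ in $L^1$. The variables $\|\bar\ell\|^2$ are uniformly integrable, so the convergence holds in $L^2$. As $\bar\ell$ is centered, $n^{-1/2}\sum_{i\le m}\bar\ell_i=o_P(1)$.

The variables $\ell_i-\bar\ell_i$, $i\le m$, are conditionally independent and centered. By uniform integrability, their average conditional covariance tends to $I$, and Lindeberg's condition holds in probability. The observations with $i>m$ are independent of the first $m$, and $E\tau\ell^T=0$. The lemma now follows from (3.1) and the central limit theorem. ∎

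Let $g_b=\mathrm{id}+L_{b-B}$. Denote by $Q_b$ the law of $W^b$ and by $Q_b'$ that of $g_bW$. We regard $T_n$ as a function of $m$ points, and set $\Delta_n=n^{-1/2}\sum_{i\le m}\tau(W_i)$.

**Lemma 5.3.** *At the points $(g_bW_i)_{i\le m}$,*
$$T_n=\Delta_n-\rho Jh+o_P(1),\qquad \ln\frac{dQ_b^m}{d(Q_b')^m}=h^TT_n+\frac\rho2h^TJh+o_P(1).$$

*Proof.* Taylor's formula and (5.1) give
$$\sqrt n\,E[\hat\tau(W^b)-\hat\tau(W)]\to E[\tau\sigma_h]=Jh,\qquad \sqrt n\,E[\hat\tau(g_bW)-\hat\tau(W)]\to E[\tau\sigma_{L_h}]=0.$$
Both $\hat\tau(g_bW)$ and $\hat\tau(W)$ tend to $\tau(W)$ in $L^2$. The first expansion follows, both at $(g_bW_i)$ and at $(W_i)$.

By Lemma 5.1, $Q_b$ and $Q_b'$ are $n^{-1/2}$-perturbations of $Q$. Their scores differ by $h^T\tau$, which is orthogonal to the score of $Q_b'$. Under $Q^m$, the log-likelihood ratio therefore equals
$$h^T\Delta_n-\tfrac\rho2h^TJh+o_P(1)=h^TT_n+\tfrac\rho2h^TJh+o_P(1).$$
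Contiguity transfers the last expression to $(Q_b')^m$. ∎

### 5.2. Proof of Theorem 2.1

Take $g_N=g_{\bar B}$ when this map is invertible, and the identity otherwise. Let $A=A_n$ be arbitrary Borel sets. It is enough to prove
$$\mathbb P(g_N^{-1}\mathcal O_N\in A)\ge Q^m(A)-o(1). \tag{5.2}$$

*Contribution of one grid point.* Fix $h$ and $b$ as above. Compute (2.1) with $b$ in place of $\bar B$. Let $w_0$ be the weight of $(1,\dots,m)$, and let $\bar w$ be the average weight of all tuples. Since $\hat B$ is symmetric, exchangeability gives
$$p_h:=\mathbb P(\bar B=b,\ g_N^{-1}\mathcal O_N\in A)=E\Big[\mathbf 1\{\eta_n\in h_n+\mathcal C\}\,\frac{w_0}{\bar w}\,\mathbf 1_A\big((g_b^{-1}W_i^b)_{i\le m}\big)\Big].$$

Put $c=\rho/(1-\rho)$, and let $\nu_M$ be the $\mathcal N(0,M)$ density. The empirical covariance of the $t_i$ tends to $J$, and $\max_i\|t_i\|=o(\sqrt n)$. We apply the central limit theorem for sampling without replacement (Hájek [8]). Given the data, $D_{\mathbf i}$ is asymptotically $\mathcal N(0,cJ)$ for a uniform tuple $\mathbf i$. The convolution of this law with $\nu_{I-cJ}$ is $\nu_I$. Hence $1/\bar w=O_P(1)$, and
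$$\frac{w_0}{\bar w}=F(T_n-cT_n',\eta_n)+o_P(1),\qquad F(D,\eta)=\frac{\nu_{I-cJ}(D+I(h-\eta))}{\nu_I(I(h-\eta))}.$$

Let $F_0(x,x',\eta)$ be continuous, with compact support in $\mathbb R^{2q}\times\operatorname{int}(h+\mathcal C)$, and such that $0\le F_0\le F(x-cx',\eta)$. Put $\bar F_0(x)=EF_0(x,T',\eta)$. Since $F_0$ is bounded and uniformly continuous, Lemma 5.2 yields
$$p_h\ge E\big[\bar F_0(T_n)\,\mathbf 1_A\big((g_b^{-1}W_i^b)_{i\le m}\big)\big]-o(1).$$
We change measure from $Q_b^m$ to $(Q_b')^m$ and use Lemma 5.3. This gives
$$p_h\ge E\big[\pi_{h,0}(\Delta_n)\mathbf 1_A(W_1,\dots,W_m)\big]-o(1), \tag{5.3}$$
where $\pi_{h,0}$ is the bounded continuous function defined by
$$\pi_{h,0}(x+\rho Jh)=\bar F_0(x)\exp\big(h^Tx+\tfrac\rho2h^TJh\big).$$
Let $\pi_h$ be the function obtained when $F_0$ is replaced by $\mathbf 1\{\eta\in h+\mathcal C\}F(x-cx',\eta)$. It is an increasing limit of functions $\pi_{h,0}$.

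*The contributions add up to one.* Let $\Delta\sim\mathcal N(0,\rho J)$, and let $\chi\ge0$ be bounded. The Gaussian shift formula gives
$$E[\pi_h(\Delta)\chi(\Delta)]=E\big[\mathbf 1\{\eta\in h+\mathcal C\}F(D,\eta)\,\chi(T+\rho Jh)\big],\qquad D=T-cT'. \tag{5.4}$$
The vectors $D$, $M=T+T'$ and $\eta$ are independent, with covariances $cJ$, $J$ and $I^{-1}$. Moreover $T=\rho M+(1-\rho)D$.

Since $E[F(D,\eta)|\eta]=1$, weighting by $F$ defines a new probability under which $(M,\eta)$ keeps its law. Given $(M,\eta)$, the new law of $D$ is its posterior law after observing $D+\varepsilon=-I(h-\eta)$, with independent noise $\varepsilon\sim\mathcal N(0,I-cJ)$. Thus, even if $J$ is singular,
$$D=-cJ(h-\eta)+\xi,\qquad \xi\sim\mathcal N(0,\ cJ-c^2JI^{-1}J),$$
where $\xi$ is independent of $(M,\eta)$. It follows that
$$T+\rho Jh=\rho M+\rho J\eta+(1-\rho)\xi.$$
The joint law of this vector and $\eta$ does not depend on $h$. The vector is centered Gaussian, with covariance
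$$\rho^2J+\rho^2JI^{-1}J+\rho(1-\rho)J-\rho^2JI^{-1}J=\rho J.$$
The cubes $h+\mathcal C$ partition $\mathbb R^q$. Summing (5.4) over $h$ therefore gives $E\chi(\Delta)$. Hence $\sum_h\pi_h(\Delta)=1$ almost surely.

*Conclusion.* Given $\varepsilon>0$, choose finitely many $h$, and functions $F_0$, such that $\pi=\min(1,\sum_h\pi_{h,0})$ satisfies $E\pi(\Delta)\ge1-\varepsilon$. Since $\Delta_n$ converges in law to $\Delta$, summing (5.3) gives
$$\mathbb P(g_N^{-1}\mathcal O_N\in A)\ge Q^m(A)-E[1-\pi(\Delta_n)]-o(1)\ge Q^m(A)-\varepsilon-o(1).$$
This proves (5.2). ∎

## 6. Proof of Theorem 2.2

Along a path, let $E_t$ denote expectation under the tilted law of $(U,Z,Y)$, and let $Q_t$ be the corresponding law of $W$.

*Proof of (i).* The tilt is a function of $(u,y)$ times a function of $(u,z)$, so it preserves conditional independence. It is bounded above and below and has bounded derivatives. Hence (A1) and (A2) hold, with $S_t=S+t\nabla(\phi+\alpha)$.

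The tilt tends uniformly to $1$, so the conditional expectation operators converge in norm on $L^2$. Thus $I_t\to I$. Also,
$$h^TJ_th\le E_t\big(E_t[\sigma_{h,t}-\sigma_{L_h,t}|W]^2\big),$$
where the scores are computed with $S_t$ and $L_h$ is the map chosen for $P$. The right side is a quadratic form in $h$ that converges to $h^TJh$. This proves (i). ∎

For (ii) we need invariant statistics that behave like sample means.

**Lemma 6.1.** *Suppose that $Q$ has no affine symmetry. Fix a path, and a trigonometric polynomial $\varphi(u,y)$ orthogonal to $\mathcal T$. For all small $t$, there are a bounded function $\varphi_t$ and invariant statistics $\Theta_{m,t}$ such that, under $Q_t^m$,*
$$\Theta_{m,t}=\frac1{\sqrt m}\sum_{i\le m}\{\varphi_t(W_i)-E_t\varphi_t\}+o_P(1).$$
*Moreover $\varphi_0=\varphi$, and $\varphi_t\to\varphi$ uniformly as $t\to0$.*

*Proof.* Suppose that $E[\sigma_L|W]=0$, and let $(g_s)$ be the flow of the vector field $L$. For a trigonometric polynomial $\chi$, formula (5.1) applied to $\chi\circ g_s$ shows that $E\chi(g_sW)$ is constant in $s$. So each $g_s$ preserves $Q$, which forces $L=0$.

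The ridge functions $\kappa(a^Tw)$, with $\kappa\in C_c^\infty(\mathbb R)$, span a dense subspace of $L^2(Q)$ by the Cramér–Wold theorem. We can thus choose a vector $\chi$ of $d(d+1)$ ridge functions for which the linear map
$$L\longmapsto E[\chi\sigma_L]=\big(E[\nabla\chi_j^TL(U)]\big)_j$$
is invertible. This has two consequences for small $t$.

First, there is a vector $a(t)\to0$, with $a(0)=0$, such that $\varphi_t=\varphi-a(t)^T\chi$ satisfies
$$E_t[\nabla\varphi_t\,(1,U^T)]=0. \tag{6.1}$$

Second, let $\|\cdot\|_*$ be the supremum norm over half-spaces of $\mathbb R^{d+1}$. It is affine invariant, and it controls the integrals of the $\chi_j$. By Taylor's formula, there is a neighborhood of the identity, independent of $t$, on which
$$\|g-\mathrm{id}\|\le C\|E_t\chi(gW)-E_t\chi(W)\|\le C'\|gQ_t-Q_t\|_*. \tag{6.2}$$
Furthermore, $\|gQ-Q\|_*\to0$ implies $g\to\mathrm{id}$. Indeed, $U$ is not carried by a hyperplane, so such maps $g$ are bounded, and each of their limit points preserves $Q$.

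Let $\mathbb Q_m$ be the empirical law of the sample. Among the affine images of the sample, choose $(\hat gW_i)$ so as to minimize $\|\hat g\mathbb Q_m-Q_t\|_*$ up to $1/m$. To make this choice measurable and invariant, first send $U_1,\dots,U_{d+1}$ to a fixed simplex, and then search a countable dense set of maps. If these points are affinely dependent, which is an invariant null event, we put $\Theta_{m,t}=0$.

Half-spaces form a Vapnik–Chervonenkis class, so $\|\mathbb Q_m-Q_t\|_*=O_P(m^{-1/2})$. Hence
$$\|\hat gQ_t-Q_t\|_*=O_P(m^{-1/2}),\qquad \|\hat gQ-Q\|_*\le C|t|+o_P(1).$$
For small $t$, (6.2) therefore applies with probability tending to one. It gives $\hat g-\mathrm{id}=O_P(m^{-1/2})$. Now set
$$\Theta_{m,t}=m^{-1/2}\sum_{i\le m}\{\varphi_t(\hat gW_i)-E_t\varphi_t\}.$$
The expansion follows from Taylor's formula, (6.1) and the law of large numbers. ∎

*Proof of (ii).* Write $I_h=h^TIh$ and $J_h=h^TJh$. Choose $h$ with $I_h/(I_h+J_h)=\rho^*$. As $\rho^*<1$, we have $J_h>0$. Put $k=I_h/J_h$.

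The variable $\sigma_h-h^T\ell$ is the sum of a function of $W$ and a function of $(U,Z)$. We can therefore choose $\phi$ and $\alpha$ with $\phi+\alpha$ arbitrarily close in $L^2$ to
$$\sigma_h-h^T\ell+k\,h^T\tau.$$
We can also choose a trigonometric polynomial $\varphi\perp\mathcal T$ arbitrarily close to $h^T\tau$. Indeed, a dense subspace meets a closed subspace of finite codimension in a dense subset of the latter.

By Lemma 5.1 applied to $P_t$, the path defined by $(h,\phi,\alpha)$ is differentiable in quadratic mean at each small $t$. Its Fisher information is
$$i_t=\operatorname{var}_t(\phi+\alpha+S_t^ThZ).$$
Put $\mu_t=\operatorname{cov}_t(\varphi_t,\phi+\alpha)$ and $v_t=\operatorname{var}_t\varphi_t$. These three quantities are continuous at $t=0$. Our choices make $(i_0,\mu_0,v_0)$ arbitrarily close to $(I_h+k^2J_h,\ (1+k)J_h,\ J_h)$. Hence $i_0v_0/\mu_0^2$ is arbitrarily close to
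$$\frac{I_h+k^2J_h}{(1+k)^2J_h}=\frac{I_h}{I_h+J_h}=\rho^*.$$
Fix the three functions and $t_0$ so that Lemma 6.1 applies, $\mu_t>0$, and
$$\rho\,\mu_t^2/v_t>i_t\qquad\text{for }|t|<t_0. \tag{6.3}$$

Suppose that a procedure of yield $\rho$ is valid at $P_t$ for all $t$ in a set $\mathcal E\subset(-t_0,t_0)$ of positive measure. We use Bahadur's argument [2]. By dominated convergence and continuity of translations in $L^1$,
$$\int_{\mathcal E}\delta_N(P_{t+N^{-1/2}})\,dt\longrightarrow0.$$
So there are a point $t\in\mathcal E$ and a subsequence along which both $\delta_N(P_t)$ and $\delta_N(P_{t+N^{-1/2}})$ tend to $0$.

By Lemma 6.1 and Le Cam's third lemma, $\Theta_{m,t}$ tends in law to $\mathcal N(0,v_t)$ under $Q_t^m$, and to $\mathcal N(\sqrt\rho\,\mu_t,v_t)$ under $Q^m_{t+N^{-1/2}}$. Since it is invariant, it has the same limits when computed from $\mathcal O_N$. The two probabilities of the event $\{\Theta_{m,t}(\mathcal O_N)>\sqrt\rho\,\mu_t/2\}$ thus differ in the limit by
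$$2\Phi\big(\tfrac12\sqrt{\rho\mu_t^2/v_t}\big)-1,$$
where $\Phi$ is the standard normal distribution function. This difference cannot exceed the total variation distance between $P_t^N$ and $P^N_{t+N^{-1/2}}$, which tends to $2\Phi(\frac12\sqrt{i_t})-1$. This contradicts (6.3). ∎

*Proof of Remark 2.3.* Choose a trigonometric polynomial $\varphi\perp\mathcal T$ with $a=E[\varphi\tau]\ne0$. If $\sqrt N(b-B)\to h$, then $\Theta_{m,0}$ tends in law to $\mathcal N(\sqrt\rho\,a^Th,\operatorname{var}\varphi)$ under $Q_b^m$. Mixing over the Gaussian limit of $\sqrt N(\check B-B)$ gives a normal limit with variance larger than $\operatorname{var}\varphi$. This differs from the limit under $Q^m$. ∎

## 7. Proof of Proposition 3.1

Let $f_U$ be the density of $U$. It is bounded by $ER$, as is the density $f_b$ of each $U^b$. For a trigonometric polynomial $\varphi$, let $|\varphi|$ be the largest supremum norm of its derivatives of orders $0$ to $2$. Define $\psi_\varphi=\Pi(f_U\varphi)=f_U\Pi\varphi$, and
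$$G_\varphi(b)=E\Big[\{\varphi(U_1^b,Z_1,Y_1)-\varphi(U_1^b,Z_2,Y_1)\}\,f\big(U_1^b-(b-B)Z_2\,\big|\,Z_2,Y_2\big)\Big].$$
By uniqueness of Fourier transforms, the functions $f_Ue_j$ span a dense subspace of $L^2(P)$. The $\psi_{e_j}$ therefore span a dense subspace of the range of $\Pi$, which contains the coordinates of $\ell$.

**Lemma 7.1.** *The function $G_\varphi$ is $C^2$, with derivatives bounded by $C|\varphi|$. Its derivative at $B$ is $\Gamma_\varphi=E[\psi_\varphi\ell^T]$. The only common zero of the functions $G_{e_j}$ is $B$.*

*Proof.* The first claim follows by differentiating under the expectation, using (A2). For the second, write
$$G_\varphi(B+h)=E\int\{\varphi(u,Z_1,Y_1)-\varphi(u,Z_2,Y_1)\}\prod_{i=1}^2f(u-hZ_i|Z_i,Y_i)\,du. \tag{7.1}$$
Each density factor is differentiable in $L^1(du)$ and bounded by its envelope $R$. Differentiating the $i$-th factor at $h=0$ multiplies it by $\sigma_h$. Integrating out the other observation and using (1.1), we obtain $E[\sigma_h(\psi^{(1)}+\psi^{(2)})]$, where
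$$\psi^{(1)}=f_U(\varphi-E[\varphi|W]),\qquad \psi^{(2)}=f_U(E[\varphi|U]-E[\varphi|X]).$$
Their sum is $\psi_\varphi$, and $E[\sigma_h\psi_\varphi]=E[\psi_\varphi\ell^T]h$.

By (7.1), $G_\varphi(b)$ is the integral of $\varphi$ against the finite signed measure
$$f_b(u)^2\,du\,\big\{P(dz,dy|U^b=u)-P(dz|U^b=u)P(dy|U^b=u)\big\}.$$
Hence all the $G_{e_j}(b)$ vanish if and only if $Y$ and $X$ are independent given $U^b$. This holds at $B$.

Suppose that it also holds at $b$, and put $b_t=B+t(b-B)$. For bounded $\chi$, consider $x\mapsto E[\chi(Y)|X=x]$ on the convex set of (A1). Its distributional derivatives vanish in all the directions $(-Bz,z)$ and $(-bz,z)$, and hence in the directions $(-b_tz,z)$. By convexity, it is almost everywhere a function of $U^{b_t}$. So $G_\varphi(b_t)=0$ for all $t$, and $\Gamma_\varphi(b-B)=0$ for all $\varphi$. By density, $I(b-B)=0$, and (A3) gives $b=B$. ∎

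**Lemma 7.2.** *Uniformly in $b$ and $\lambda\le1$,*
$$|\kappa_{12}|\le C|\varphi|\lambda^{-d},\qquad E\kappa_{12}^2\le C|\varphi|^2\lambda^{-d},\qquad |E\kappa_{12}-G_\varphi(b)|\le C|\varphi|\lambda^\beta,$$
$$\big\|E[\kappa_{12}+\kappa_{21}|X_1,Y_1]-\psi_\varphi(X_1,Y_1)\big\|_{L^2}\le C|\varphi|(\lambda+\|b-B\|).$$

*Proof.* The first bound is immediate, and the second holds because $f_b\le ER$. For the third, integrate out $U_2$ given all the other variables, and expand $f(\cdot|Z_2,Y_2)$ to order $\beta$.

The same integration expresses $E[\kappa_{12}|X_1,Y_1]$ and $E[\kappa_{21}|X_1,Y_1]$ as integrals, against $K$, of products of values of $\varphi$ and $f(\cdot|Z_2,Y_2)$. At $\lambda=0$ and $b=B$, these expressions equal $\psi^{(1)}$ and $\psi^{(2)}$. Their arguments move by at most $C\lambda+\|b-B\|(\|Z_1\|+\|Z_2\|)$. The last bound follows from the mean value theorem and (A2). ∎

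On a block of size $n'$, Hoeffding's decomposition now gives
$$\Big\|\hat G_\varphi(b)-G_\varphi(b)-\frac1{n'}\sum_i\psi_\varphi(X_i,Y_i)\Big\|_{L^2}\le C|\varphi|\Big(\lambda^\beta+\frac1{n'\lambda^{d/2}}+\frac{\lambda+\|b-B\|}{\sqrt{n'}}\Big). \tag{7.2}$$
We follow the four steps of the construction.

*Step 1.* The grid has polynomially many points. Lemma 7.2, Bernstein's inequality for U-statistics and a union bound give
$$\max_{b,\ j\le\ln N}|\hat G_{e_j}(b)-G_{e_j}(b)|=\tilde O_P(N^{-\beta/(2\beta+d)})=o_P(N^{-\gamma}).$$
Comparing $\tilde B$ with the grid point nearest to $B$, we get
$$\max_{j\le\ln N}|G_{e_j}(\tilde B)|+N^{-\gamma}\|\tilde B\|\le N^{-\gamma}(\|B\|+o_P(1)).$$
Compactness and Lemma 7.1 imply that $\tilde B\to B$ in probability. By density and (A3), $\Gamma_\varphi$ is invertible for some fixed vector $\varphi$ of $q$ finite combinations of the $e_j$. Hence $\tilde B-B=O_P(N^{-\gamma})$.

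*Step 2.* Condition on the first block. All the statistics are linear or quadratic in $\varphi$. Bounds for the functions $e_j$, $j\le\ln N$, therefore extend uniformly to $\Phi_N$ at the cost of logarithmic factors. Since $2\beta\ge d+3$, formula (7.2) and Taylor's formula yield
$$\sup_\varphi\|\hat\Gamma_\varphi-\Gamma_\varphi\|=\tilde O_P(N^{-1/4}). \tag{7.3}$$
By Lemma 7.2,
$$E\|\hat\psi_\varphi(i)-\psi_\varphi(X_i,Y_i)\|^2\le C|\varphi|^2\big\{(n_0\lambda^d)^{-1}+\lambda^2+\|\tilde B-B\|^2\big\},$$
and $\psi_\varphi$ is bounded by $C|\varphi|$. The criterion thus equals $E\|\psi_\varphi-\ell\|^2-\operatorname{tr}I+o_P(1)$, uniformly in $\varphi$. By density, $\|\psi_{\hat\varphi}-\ell\|_{L^2(P)}\to0$ in probability. It follows that $\hat\Gamma_{\hat\varphi}$ and $\hat I$ tend to $I$.

*Step 3.* Use Chebyshev's inequality and the rate of $\tilde B$. Uniformly on $\Phi_N^0$, the averages $\hat E$ in this step differ from the corresponding expectations at $B$ by $\tilde O_P(N^{-\gamma})$. By (5.1), the criterion equals
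$$\|\varphi-E[\sigma_h|W]\|^2_{L^2(Q)}$$
up to a constant and a uniform $o_P(1)$ term. The constraint forces the projection of $\varphi$ on $\mathcal T$ to be uniformly $o_P(1)$. On the constraint set, the criterion therefore equals $\|\varphi-h^T\tau\|^2_{L^2(Q)}$, again up to a constant and $o_P(1)$.

Any fixed $\varphi\in\bigcup_N\Phi_N^0$ orthogonal to $\mathcal T$ satisfies the constraint with probability tending to one. Such functions are dense in $\mathcal T^\perp$. Hence $\hat\tau\to\tau$ in $L^2(Q)$ and $\hat J\to J$, in probability.

*Step 4.* Condition on the pilot sample. Since $\gamma>1/4$, Lemma 7.1, (7.2) and (7.3) give
$$\hat G_{\hat\varphi}(\tilde B)=\hat\Gamma_{\hat\varphi}(\tilde B-B)+\frac1n\sum_{i\le n}\psi_{\hat\varphi}(X_i,Y_i)+o_P(n^{-1/2}).$$
The function $\psi_{\hat\varphi}-\ell$ is centered and tends to $0$ in $L^2(P)$. This proves (3.1). ∎

## 8. Proofs of Corollaries 4.1 and 4.2

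*Proof of Corollary 4.1.* Put $\mu(u)=E[Z|U=u]$. The linearity condition says that $\mu$ is affine, and $\rho^*=1$ says that $J=0$. By (1.1) and (5.1), $J=0$ if and only if each $h$ admits an affine $L$ such that
$$E\big[\nabla\chi(W)^T\{h\mu(U)-L(U)\}\big]=0$$
for all trigonometric polynomials $\chi$. If $\mu$ is affine, take $L=h\mu$.

Conversely, suppose that $J=0$, and fix a coordinate $\mu_l$ of $\mu$. Apply the identity to the $d$ matrices $h$ whose only nonzero entry is a $1$ in column $l$. We obtain a $d\times d$ matrix $M(u)$, affine in $u$, such that
$$\xi^TE\big[e^{i\xi^TU+i\omega Y}\{\mu_l(U)\,\mathrm{Id}-M(U)\}\big]=0\qquad\text{for all }\xi,\omega. \tag{8.1}$$
Divide by $\|\xi\|$ and let $\xi\to0$ along rays. This gives $M(E[U|Y])=E[\mu_l(U)|Y]\,\mathrm{Id}$ almost surely.

If $\operatorname{cov}(E[U|Y])$ is nonsingular, the values of $E[U|Y]$ span $\mathbb R^d$ affinely. Hence $M(u)=a(u)\,\mathrm{Id}$ for a real affine function $a$. When $d=1$, this is automatic. Now (8.1) with $\omega=0$ gives $E[e^{i\xi^TU}(\mu_l-a)(U)]=0$ for all $\xi\ne0$. Therefore $\mu_l(U)=a(U)$ almost surely. ∎

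*Proof of Corollary 4.2.* Put $U'=g_N^{-1}U^{\bar B}$. By Lemma 5.1, the conditional law of $U'$ given the data and the selected tuple is within $o_P(1)$ of the law of $U$, in total variation. By affine invariance, $\hat r(U^{\bar B})$ is the estimate built on $g_N^{-1}\mathcal O_N$ and evaluated at $U'$. Theorem 2.1 then shows that $\hat r(U^{\bar B})-r(U')$ has the stated law. Finally, $U'-U=O_P(N^{-1/2})$, $r$ is Lipschitz, and $r(U)=E[Y|X]$. ∎

## References

[1] Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. On the statistical complexity of sample amplification. arXiv:2201.04315.

[2] Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* **35**.

[3] Cadre, B. and Dong, Q. (2010). Dimension reduction in regression estimation with nearest neighbor. *Electron. J. Stat.* **4**.

[4] Cook, R. D. (1998). *Regression Graphics.* Wiley.

[5] Durbin, J. (1961). Some methods of constructing exact tests. *Biometrika* **48**.

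[6] Forzani, L., Rodriguez, D. and Sued, M. Asymptotic results for nonparametric regression estimators after sufficient dimension reduction estimation. arXiv:2306.10537.

[7] Fuller, W. A. (2009). Some design properties of a rejective sampling procedure. *Biometrika* **96**.

[8] Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* **5**.

[9] Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6**.

[10] Kim, K., Li, B., Yu, Z. and Li, L. (2020). On post dimension reduction statistical inference. *Ann. Statist.* **48**.

[11] Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* **16**.

[12] Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**.

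[13] Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. *Ann. Statist.* **41**.

[14] Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Ann. Statist.* **40**.

[15] Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* **57**.

[16] Sawaya, K., Uematsu, Y. and Imaizumi, M. High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

[17] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
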